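\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Approximability of Two Extensions of the Spearman Footrule:\\ A Tight Threshold and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Spearman footrule aggregates rankings by minimizing the total displacement of the candidates. We consider two extensions to candidates of different lengths. In the $\Sigma$D rule of collective scheduling (Pascual et al., 2018), all displacements count equally. In the rule of Kumar and Vassilvitskii (2010), the displacement of a candidate is multiplied by its length. Durand (2026) showed that both are NP-hard for a constant number of voters. Assuming $\mathrm{P}\neq\mathrm{NP}$, we determine how well each can be approximated in polynomial time.

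For $\Sigma$D with any fixed number $v\ge3$ of voters, returning the best input schedule is optimal: it achieves the ratio $2-2/v$, and every smaller constant ratio is NP-hard. The second rule has a deterministic efficient polynomial-time approximation scheme, for arbitrary lengths and any number of voters. It is an isolated case: if a candidate of length $p$ has weight $p^\alpha$, the threshold is $2-2/v$ for every fixed rational $\alpha\ne1$. The scheme also gives a $(1+\eps)$-approximation for $\Sigma$D that is fixed-parameter tractable in $1/\eps$ and the ratio between the largest and smallest lengths.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper determines the approximability of two voting rules for ordering tasks of different lengths. In collective scheduling~\cite{PRS18,DP22}, a group shares one machine and a set of tasks. Each member, called a voter, reports the order in which she would like the tasks to be run. The tasks may be the phases of a public works project, or the events to be held in a single lecture hall. The group must then agree on one order.

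When all tasks have length one, this is the consensus ranking problem. A classical solution is the Spearman footrule, which minimizes the sum, over voters and candidates, of the distance between the position of a candidate and the position that the voter gave it. With arbitrary lengths, positions become completion times, and one must decide how much each task counts. The $\Sigma$D rule of Pascual, Rzadca and Skowron~\cite{PRS18} gives every task the same weight. The element-weighted footrule of Kumar and Vassilvitskii~\cite{KV10} gives every task a weight equal to its length.

Both rules are NP-hard to compute, even for a few voters~\cite{Dur26}. For both, one can avoid aggregation altogether and adopt the schedule of a single voter. With $v$ voters, the best such schedule is within a factor $2-2/v$ of the optimum. Can an efficient algorithm guarantee a better compromise?

\medskip
\noindent{\bf Related work.}
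The unit-length footrule is computed by minimum-cost matching~\cite{DKNS01}. Kumar and Vassilvitskii~\cite{KV10} note that this approach does not carry over to their generalization. Durand and Pascual~\cite{DP22} prove that $\Sigma$D is NP-hard when the number of voters is unbounded. Our starting point is the paper of Durand~\cite{Dur26}, who proves NP-hardness with three voters for $\Sigma$D and with four voters for the element-weighted footrule, and observes that two voters are easy. These results concern exact optimization. Durand asks for positive results to set against them, and suggests the maximum length of a task as a parameter. To our knowledge, for neither rule was a ratio below $2-2/v$ known, nor had an approximation scheme been ruled out.

More is known about other distances. The Kemeny rule is NP-hard for three voters~\cite{Pet26,Mad26} and has a polynomial-time approximation scheme, due to Kenyon-Mathieu and Schudy~\cite{KS07}. The Ulam median of four rankings has no such scheme unless $\mathrm P=\mathrm{NP}$~\cite{ACC26}. Carmel, Das and Nguyen~\cite{CDN26} give a common framework that achieves ratios below $2$ for the unweighted footrule and for element-weighted Hamming, Kendall and Ulam distances. Their results do not cover footrules with lengths.

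In classical just-in-time scheduling, each task has one arbitrary due date. M\"uller-Hannemann and Sonnikow~\cite{MS09} show that total weighted deviation is then hard to approximate even within exponential factors. They obtain constant ratios in pseudopolynomial time when both the lengths and the weights are within constant factors of each other. Their lower bound cannot hold in our setting, where the due dates of each voter form a feasible schedule.

\medskip
\noindent{\bf Our contribution.}
Give a task of length $p$ the weight $p^\alpha$. Then $\alpha=0$ is $\Sigma$D and $\alpha=1$ is the element-weighted footrule. We find the approximation threshold for every fixed rational $\alpha$ and every number of voters.

\begin{itemize}
\item For every $\alpha\neq1$, every $v\ge3$ and every $\eps>0$, achieving the ratio $2-2/v-\eps$ is NP-hard, even with polynomially bounded lengths (Theorem~\ref{thm:hard}). Thus, unless $\mathrm P=\mathrm{NP}$, the best constant ratio for $\Sigma$D is $4/3$ with three voters and $2$ with an unbounded number of voters.

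\item For $\alpha=1$, a $(1+\eps)$-approximation can be computed deterministically in time $2^{2^{O(1/\eps)}}$ times a polynomial in the input size (Theorem~\ref{thm:scheme}). The number of voters is arbitrary and the lengths may be written in binary.

\item For $\Sigma$D, the same holds with $1/\eps$ replaced by $\rho/\eps$ in the running time, where $\rho=p_{\max}/p_{\min}$. So the parameter suggested in~\cite{Dur26} does make near-optimal aggregation tractable.
\end{itemize}

The positive results follow from a theorem that involves no voters (Theorem~\ref{thm:local}). Suppose that the cost of each task is a Lipschitz function of its start time, with Lipschitz constant at most its length. It need not be convex or monotone. From any schedule $\sigma$, we compute a schedule that is as cheap as every schedule $\pi$, up to $\eps$ times the weighted Kendall distance between $\sigma$ and $\pi$.

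\medskip
\noindent{\bf Organization of the paper.}
Section~\ref{sec:prelim} defines the rules and the distances that we use. Section~\ref{sec:hard} proves the lower bound, and Section~\ref{sec:scheme} gives the approximation scheme. Section~\ref{sec:conclu} lists the questions that remain.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. The set of tasks is $\J=[n]$, and task $j$ has a positive integer length $p_j$. For $I\subseteq\J$, let $p(I)=\sum_{j\in I}p_j$, and let $T=p(\J)$. A \emph{schedule} is an order of $\J$, executed from time $0$ with no idle time and no preemption. The completion time of $j$ in the schedule $S$ is $C_j(S)$.

Each voter $k\in[v]$ reports a schedule $V_k$, and we set $d_{j,k}=C_j(V_k)$. Given positive weights $w_j$, the cost of a schedule is
\[
D_w(S)=\sum_{k\in[v]}\sum_{j\in\J}w_j\,|C_j(S)-d_{j,k}|,
\]
and $\OPT$ denotes its minimum. We write $D_\alpha$ for the case $w_j=p_j^\alpha$. The $\Sigma$D rule minimizes $D_0$, and the element-weighted footrule minimizes $D_1$.

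\subsection{Distances between orders}

Let $\omega$ be an order of a set $I\subseteq\J$. We denote by $s_j(\omega)$ the total length of the tasks that precede $j$ in $\omega$, and by $\omega|I'$ the order induced on $I'\subseteq I$. For two orders $\omega,\omega'$ of $I$, define
\[
F(\omega,\omega')=\sum_{j\in I}p_j\,|s_j(\omega)-s_j(\omega')|,
\qquad
K(\omega,\omega')=\sum_{\{i,j\}}p_ip_j,
\]
where the second sum runs over the pairs that $\omega$ and $\omega'$ order differently. These distances satisfy
\begin{equation}
K(\omega,\omega')\le F(\omega,\omega')\le 2K(\omega,\omega').
\label{eq:DG}
\end{equation}
For unit lengths this is the inequality of Diaconis and Graham~\cite{DG77}. The general case follows by replacing each task $j$ with $p_j$ consecutive unit tasks in a fixed order, which changes neither $F$ nor $K$; see also~\cite{KV10}.

\section{Hardness of Approximation}
\label{sec:hard}

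We first recall the guarantee of the best voter, which is folklore for medians in metric spaces.

\begin{obs}
\label{obs:voter}
For all positive weights, $\min_k D_w(V_k)\le(2-2/v)\,\OPT$.
\end{obs}

\begin{proof}
The function $\Delta(S,S')=\sum_jw_j|C_j(S)-C_j(S')|$ is a metric. If $S^*$ is optimal, then
\[
\sum_kD_w(V_k)=\sum_{k\ne l}\Delta(V_k,V_l)\le\sum_{k\neq l}\bigl(\Delta(V_k,S^*)+\Delta(S^*,V_l)\bigr)=2(v-1)\,\OPT.\qedhere
\]
\end{proof}

When $\alpha$ is not an integer, the weights may be irrational. Evaluating them to polynomially many bits adds only an exponentially small term to this ratio. We now show that the ratio cannot be improved.

\begin{theorem}
\label{thm:hard}
Fix a rational $\alpha\neq1$, an integer $v\ge3$ and $\eps>0$. It is NP-hard to compute a schedule $S$ with $D_\alpha(S)\le(2-2/v-\eps)\,\OPT$ on instances with $v$ voters, even when all lengths are bounded by a polynomial in $n$.
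\end{theorem}

\begin{proof}
We reduce from the following problem.

\smallskip
\noindent\textsc{3-Partition}:\\
\textbf{Input:} Positive integers $B,x_1,\dots,x_{3q}$ with $\sum_ix_i=qB$ and $B/4<x_i<B/2$.\\
\textbf{Question:} Can the $x_i$ be split into $q$ triplets, each of sum $B$?
\smallskip

It is NP-complete even when $B$ is bounded by a polynomial in $q$~\cite{GJ79}. We assume $q\ge2$. After multiplying all numbers by $q+1$, we also have $x_i>q$ for all $i$, and hence $B>2q$.

\smallskip
\emph{As in Durand's reduction~\cite{Dur26}, tasks must be packed between separators that are expensive to shift. To obtain a large gap, we need voters who almost solve the packing problem. We therefore build a packing instance with $v$ known solutions that are each wrong by a single unit, at $v$ different places.}
\smallskip

Let $Q=q(B-1)$ and $Q'=qB+1$. Note that $Q>B$ and $Q'=Q+q+1$. We create the following \emph{items}:
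\begin{itemize}
\item one item of size $x_i$ for each $i\in[3q]$;
\item $q$ items of size $1$ and $q$ items of size $B-1$;
\item one item of size $Q+1$;
\item $v-1$ items of size $Q$ and $v-1$ items of size $Q'$.
\end{itemize}
There are $m=2v+q$ \emph{bins}. For $k\in[v]$, bin $2k-1$ has size $Q$ and bin $2k$ has size $Q'$. The last $q$ bins have size $B$. The items and the bins have the same total size, $A=v(Q+Q')+qB$. A \emph{packing} assigns every item to a bin. It is \emph{exact} if the load of every bin equals its size.

\begin{lemma}
\label{lem:packing}
\emph{(a)} For each $k\in[v]$, one can construct in polynomial time a packing $\Pi_k$ in which bin $2k-1$ has load $Q+1$, bin $2k$ has load $Q'-1$, and every other load equals the size of its bin.

\emph{(b)} An exact packing exists if and only if the \textsc{3-Partition} instance is a yes-instance.
\end{lemma}

\begin{proof}
(a) Put the item $Q+1$ in bin $2k-1$ and all the $x_i$ in bin $2k$. Fill each of the other first $2v$ bins with one item of size $Q$ or $Q'$. Fill each bin of size $B$ with an item $1$ and an item $B-1$.

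(b) Given a solution of \textsc{3-Partition}, put its triplets in the bins of size $B$. Put the $q$ items $B-1$ in bin $1$. Put the item $Q+1$ and the $q$ unit items in bin $2$. Fill each remaining bin with one item of size $Q$ or $Q'$. This packing is exact.

Conversely, consider an exact packing. The item $Q+1$ lies in a bin of size $Q'$, where it leaves a space of $q$. All items other than the unit items are larger than $q$, so this bin contains all $q$ unit items. A bin of size $B$ therefore contains no unit item, and hence no item $B-1$. It contains no item of size at least $Q$ either. So the $q$ bins of size $B$ are filled by the $x_i$, three in each.
\end{proof}

\begin{table}[h]
\centering
\small
\begin{tabular}{l|cccccc|c}
Bin & 1 & 2 & 3 & 4 & 5 & 6 & last $q$ bins\\ \hline
$\Pi_1$ & $Q+1$ & all $x_i$ & $Q$ & $Q'$ & $Q$ & $Q'$ & $1,\ B-1$\\
$\Pi_2$ & $Q$ & $Q'$ & $Q+1$ & all $x_i$ & $Q$ & $Q'$ & $1,\ B-1$\\
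$\Pi_3$ & $Q$ & $Q'$ & $Q$ & $Q'$ & $Q+1$ & all $x_i$ & $1,\ B-1$\\ \hline
Exact & $q\times(B-1)$ & $Q+1,\ q\times1$ & $Q$ & $Q'$ & $Q$ & $Q'$ & triplets
\end{tabular}
\caption{The packings of Lemma~\ref{lem:packing} for three voters.}
\end{table}

\paragraph{The reduced instance.}
Let $n_0$ be the number of items, and let $P_i$ be the total size of the first $i$ bins. Fix $\eta\le\eps/4$ such that $1/\eta$ is a positive integer. An item of size $a$ becomes an \emph{item task} of length $Ma$. We add $m-1$ \emph{separators}, each of total length $L$, as follows.
\begin{itemize}
\item If $\alpha<1$, let $\beta=\max(\alpha,0)$, $M=\lceil(n_0mA/\eta)^{1/(1-\beta)}\rceil$ and $L=MA/\eta$. A separator is a sequence of $L$ unit tasks.
\item If $\alpha>1$, let $M=1$ and $L=\lceil(n_0mA^\alpha/\eta)^{1/(\alpha-1)}\rceil$. A separator is a single task of length $L$.
\end{itemize}
The lengths and the number of tasks are polynomial in $q$. In both cases $L\ge MA$, so $T\le mL$. Let $H$ be $M$ times the total weight of a separator. Thus $H=ML$ if $\alpha<1$, and $H=L^\alpha$ if $\alpha>1$.

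A packing $\Pi$ defines a schedule $S(\Pi)$: the items of bin $1$, separator $1$, the items of bin $2$, separator $2$, and so on. Voter $k$ reports $V_k=S(\Pi_k)$.

Let $\tau_i=MP_i+(i-1)L$. The \emph{target} $e_j$ of a task $j$ of separator $i$ is its completion time when this separator is run in order, without interruption, from time $\tau_i$. In $V_k$, the tasks of separator $2k-1$ complete exactly $M$ units after their targets, and all other separator tasks are on target. For a schedule $S$, let
\[
\delta(S)=\sum_{j\text{ in a separator}}w_j\,|C_j(S)-e_j|.
\]

\begin{lemma}
\label{lem:no}
If there is no exact packing, then $\delta(S)\ge(1-\eta)H$ for every schedule $S$.
\end{lemma}

\begin{proof}
Suppose that $\alpha>1$. If all separators were on target, the item tasks around them would form an exact packing. So some separator misses its target by at least $1$, and $\delta(S)\ge L^\alpha=H$.

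Now suppose that $\alpha<1$, so that separator tasks have length and weight $1$. For an integer $t$, let $N(t)$ be the number of separator tasks with $C_j(S)\le t$, and let $N_0(t)$ be the number with $e_j\le t$. Then
\[
\delta(S)=\sum_j\sum_t\bigl|\mathbf 1[C_j(S)\le t]-\mathbf 1[e_j\le t]\bigr|\ \ge\ \sum_t|N(t)-N_0(t)|.
\]
Call an integer $t\in[0,T]$ \emph{clean} if it is not strictly inside the execution of an item task in $S$. At most $MA$ of these integers are not clean. If $t$ is clean, then $N(t)=t-M\lambda(t)$, where $\lambda(t)$ is the total size of the items completed by time $t$. For $t$ in the zone $\{\tau_i+1,\dots,\tau_i+L\}$, we have $N_0(t)=t-MP_i$. At a clean time of this zone, therefore,
\[
|N(t)-N_0(t)|=M\,|\lambda(t)-P_i|.
\]
Suppose that each zone $i\in[m-1]$ contained a clean time with $\lambda(t)=P_i$. Cutting the sequence of items of $S$ at these times would give an exact packing. Hence in some zone every clean time contributes at least $M$, and $\delta(S)\ge M(L-MA)\ge(1-\eta)H$.
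\end{proof}

\paragraph{Yes-instances.}
Let $\Pi$ be an exact packing. In $S(\Pi)$ all separators are on target, so they cost $H$ for each voter. The item tasks cost each voter at most $n_0\cdot mL$ times their largest weight. For $\alpha<1$ this is at most
\[
n_0mL(MA)^\beta\le n_0mA\,M^{\beta-1}H\le\eta H.
\]
For $\alpha>1$ it is at most $n_0mLA^\alpha\le\eta L^\alpha=\eta H$. Hence $\OPT\le(1+\eta)vH$.

\paragraph{No-instances.}
Let $S$ be any schedule, let $j$ be a separator task, and put $y=C_j(S)-e_j$. If $j$ belongs to one of the separators $1,3,\dots,2v-1$, its deviations from the voters add up to
\[
(v-1)|y|+|y-M|\ \ge\ M+(v-2)|y|.
\]
Otherwise they add up to $v|y|$. We sum with the weights and apply Lemma~\ref{lem:no}:
\[
D_\alpha(S)\ \ge\ vH+(v-2)\delta(S)\ \ge\ (1-\eta)(2v-2)H.
\]

The ratio between the two bounds is $(2-2/v)\frac{1-\eta}{1+\eta}>2-2/v-4\eta\ge 2-2/v-\eps$. An algorithm with the stated guarantee would therefore decide \textsc{3-Partition}.
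\end{proof}

For $\alpha<1$ the proof remains valid when $L$ is increased, and this does not change the largest length. So for $\Sigma$D the theorem holds even when $p_{\max}\le n^{\gamma}$, for any fixed $\gamma>0$.

\section{An Approximation Scheme}
\label{sec:scheme}

The reduction needs separators whose weight per unit of length is much larger than that of the item tasks. We now show that the problem has an approximation scheme whenever such a difference is excluded. Let
\[
\rho=\frac{\max_j w_j/p_j}{\min_j w_j/p_j}.
\]
We have $\rho=1$ for the element-weighted footrule and $\rho=p_{\max}/p_{\min}\le p_{\max}$ for $\Sigma$D. Below, $\mathrm{poly}$ denotes a polynomial in the input size whose degree is independent of $\eps$ and $\rho$.

\begin{theorem}
\label{thm:scheme}
For any number of voters, any positive rational weights and any $\eps\in(0,1]$, a schedule $S$ with $D_w(S)\le(1+\eps)\,\OPT$ can be computed deterministically in time $2^{2^{O(\rho/\eps)}}\cdot\mathrm{poly}$.
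\end{theorem}

We derive this from a more general statement. Suppose that starting task $j$ at time $t\in\mathbb R$ costs $c_j(t)$, where
\begin{equation}
|c_j(t)-c_j(t')|\le p_j\,|t-t'|\qquad\text{for all }t,t'.
\label{eq:lip}
\end{equation}
We assume that at rational points $c_j$ takes rational values, computable in polynomial time. The cost of running an order $\omega$ of a set $I$ from time $s$ is
\[
c(\omega,s)=\sum_{j\in I}c_j\bigl(s+s_j(\omega)\bigr).
\]
For a schedule we write $c(S)=c(S,0)$. By \eqref{eq:DG} and \eqref{eq:lip},
\begin{equation}
|c(\omega,s)-c(\omega',s)|\le2K(\omega,\omega'),
\qquad
|c(\omega,s)-c(\omega,s')|\le p(I)\,|s-s'|.
\label{eq:stable}
\end{equation}

\begin{theorem}
\label{thm:local}
Given costs satisfying \eqref{eq:lip}, a schedule $\sigma$ and $\eps\in(0,1]$, one can compute deterministically, in time $2^{2^{O(1/\eps)}}\cdot\mathrm{poly}$, a schedule $S$ such that
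\[
c(S)\le c(\pi)+\eps\,K(\sigma,\pi)\qquad\text{for every schedule }\pi.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:scheme} from Theorem~\ref{thm:local}]
Scale the weights so that $p_j/\rho\le w_j\le p_j$, and let
\[
c_j(t)=\frac{w_j}{v}\sum_{k}|t+p_j-d_{j,k}|.
\]
These costs satisfy \eqref{eq:lip}, and $c(S)=D_w(S)/v$. Let $\pi$ be optimal. By averaging, some voter $k$ has $\sum_jw_j|C_j(\pi)-d_{j,k}|\le c(\pi)$. For this voter, $K(V_k,\pi)\le F(V_k,\pi)\le\rho\,c(\pi)$. We apply Theorem~\ref{thm:local} with accuracy $\eps/\rho$ to each of $\sigma=V_1,\dots,V_v$, and return the cheapest result.
\end{proof}

The rest of this section proves Theorem~\ref{thm:local}. Like the scheme of Kenyon-Mathieu and Schudy~\cite{KS07}, the algorithm recursively splits an initial order. The splitting uses shifted grids, in the manner of Hochbaum and Maass~\cite{HM85} and Arora~\cite{Aro98}.

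\smallskip
\emph{We cut $\sigma$ into nested cells and improve it from the smallest cells to the largest. In each cell, some tasks are taken out of the subcells and inserted between them. The difficulty is that tasks may leave a cell for many different scales, and a dynamic program cannot remember which ones do. We therefore solve each cell as if none of its tasks left. A task that has to travel far is placed, and moved again, at each smaller scale. The resulting errors form a geometric series, which on average over the choice of scales is small compared with the contribution of that task to $K(\sigma,\pi)$.}

\subsection{Cells}

Assume $n\ge2$. Let $\kappa=\lceil214/\eps\rceil$ and $b=2^\kappa$. The algorithm tries all \emph{offsets} $u\in\{0,\dots,\kappa-1\}$ and $y\in\{0,\dots,b-2\}$. For $\ell\ge0$, define the \emph{scale} $g_\ell$ and the \emph{grid} $G_\ell$ by
\[
g_\ell=2^{\kappa\ell-u},\qquad G_\ell=g_\ell\Bigl(\mathbb Z+\frac{y}{b-1}\Bigr).
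\]
Since $by/(b-1)=y+y/(b-1)$, we have $G_{\ell+1}\subseteq G_\ell$. A given power of two is a scale for at most one value of $u$.

Task $j$ occupies the interval $[s_j(\sigma),s_j(\sigma)+p_j)$. It is \emph{hit} at level $\ell$ if this interval contains a point of $G_\ell$. Let $\ell^*$ be the least $\ell\ge1$ with $g_\ell\ge T$. For $\ell<\ell^*$, the \emph{cells} of level $\ell$ are the singletons formed by the hit tasks, and the maximal runs of consecutive tasks of $\sigma$ that are not hit. The only cell of level $\ell^*$ is $\J$. Cells of different levels are regarded as different cells.

Each level refines the next, so the cells form a tree. All cells of level $0$ are singletons, because $g_0\le1$. Call a cell \emph{proper} if it is not a singleton. A proper cell $I$ of level $\ell$ satisfies
\begin{equation}
p(I)\le g_\ell=b\,g_{\ell-1}.
\label{eq:size}
\end{equation}
It thus contains at most $b$ tasks that are hit at level $\ell-1$, and has at most $2b+1$ children. We write $a(I)$ for the start time of $I$ in $\sigma$.

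For the analysis, fix a schedule $\pi$ and put $K=K(\sigma,\pi)$. Two tasks are \emph{inverted} if $\sigma$ and $\pi$ order them differently. Let $\Phi_j$ be the total length of the tasks inverted with $j$, so that
\begin{equation}
\sum_jp_j\Phi_j=2K.
\label{eq:phi}
\end{equation}
For a proper cell $I$ of level $\ell$, let
\[
X_I=\{j\in I:\Phi_j\ge g_{\ell-1}\}.
\]
Let $R_I$ be the sum of $p_ip_j$ over the inverted pairs $\{i,j\}\subseteq I\setminus X_I$ whose tasks lie in different children of $I$. The error made in $I$ will be proportional to
\[
E_I=R_I+g_{\ell-1}\,p(X_I).
\]

\begin{lemma}
\label{lem:offset}
For some choice of the offsets, $\sum_IE_I\le9K/\kappa$, where the sum runs over the proper cells.
\end{lemma}

\begin{proof}
Choose $u$ and $y$ independently and uniformly. A task $j$ lies in one cell of each level. It therefore contributes at most $p_j\sum_{\ell:\,g_\ell\le\Phi_j}g_\ell$ to the terms $g_{\ell-1}p(X_I)$. The powers of two that do not exceed $\Phi_j$ add up to at most $2\Phi_j$, and each is a scale with probability at most $1/\kappa$. By \eqref{eq:phi}, the expected sum of these terms is at most $4K/\kappa$.

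Now consider an inverted pair, with $i$ before $j$ in $\sigma$. Its \emph{span} is the interval occupied in $\sigma$ by the tasks from $i$ to $j$ inclusive. Let $\mu$ be the length of the span. Each of these tasks, including $i$ and $j$, is inverted with $i$ or with $j$. Hence $\mu\le\Phi_i+\Phi_j$.

The pair is counted in at most one $R_I$. Suppose that it is counted in a cell of level $\ell+1$. Then $\Phi_i,\Phi_j<g_\ell$, so $g_\ell>\mu/2$. Moreover the span meets $G_\ell$, since otherwise $i$ and $j$ would lie in the same child. The grids are nested, so the span also meets the grid of the smallest scale $g^*$ that exceeds $\mu/2$.

For fixed $u$, the $b-1$ possible grids of scale $g^*$ partition $\frac{g^*}{b-1}\mathbb Z$. The span thus meets the chosen one with probability at most $\mu/g^*+1/(b-1)$. As $u$ varies, $g^*$ takes distinct values among the powers of two that exceed $\mu/2$, so the values of $\mu/g^*$ add up to at most $4$. The pair is therefore counted with probability at most $4/\kappa+1/(b-1)\le5/\kappa$. The expectation of $\sum_IR_I$ is at most $5K/\kappa$, and the lemma follows.
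\end{proof}

\subsection{Solving one cell}

We need a routine for a knapsack problem with few bins. It combines the usual separation of large and small items with the rounding of a vertex of a linear program, as in~\cite{LST90}.

\begin{lemma}
\label{lem:knap}
Consider a set of tasks, $z$ bins, a rational $W>0$, and $\eta$ such that $1/\eta$ is an integer larger than $1$. Putting task $j$ in bin $e$ has a rational price $\chi_{j,e}$ of any sign, and leaving it unassigned has price $0$. In time $(z/\eta)^{O(z)}\cdot\mathrm{poly}$, one can list $(z/\eta)^{O(z)}$ partial assignments with the following property. For every partial assignment $\psi$ that assigns a total length of at most $W$, some listed $\psi'$ has no larger total price, and the loads of each bin under $\psi$ and $\psi'$ differ by at most $\eta W$.
\end{lemma}

\begin{proof}
Let $\gamma=\eta/(z+2)$. Call a task \emph{large} if $p_j>\gamma W$, and \emph{small} otherwise.

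Round the large lengths down to multiples of $\gamma^2W$. The \emph{signature} of a partial assignment of large tasks consists of the number of assigned tasks and the $z$ rounded loads. We keep the signatures with at most $1/\gamma$ tasks and with rounded loads at most $W$. These include the signature of $\psi$. Dynamic programming over the large tasks finds a cheapest assignment for each attainable signature. Two assignments with the same signature have true loads within $\gamma W$ of each other.

For the small tasks, enumerate the vectors $(l_1,\dots,l_z)$ of multiples of $\gamma W$ in $[0,W]$. For each vector, minimize $\sum_{j,e}\chi_{j,e}x_{j,e}$ subject to
\[
x\ge0,\qquad\sum_{e=0}^zx_{j,e}=1\ \text{ for all }j,\qquad l_e\le\sum_jp_jx_{j,e}\le l_e+\gamma W\ \text{ for }e\in[z],
\]
where $e=0$ means unassigned. For one of the vectors, the small tasks of $\psi$ give a feasible point. At an optimal vertex at most $z$ load constraints are tight, so at most $z$ tasks are split. Give each split task the cheapest option in its support. This does not increase the price, and changes each load by at most $z\gamma W$.

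We list all combinations of an assignment of large tasks and an assignment of small tasks. The combination that corresponds to $\psi$ has load error at most $(z+2)\gamma W=\eta W$.
\end{proof}

The algorithm stores a nonempty list of orders for each cell $I$. Let $f_I(t)$ be the least value of $c(\omega,t)$ over the orders $\omega$ in this list. The next lemma is the main step. Its procedure does not depend on $\pi$.

\begin{lemma}
\label{lem:cell}
Let $I$ be a proper cell with children $I_1,\dots,I_m$, in the order of $\sigma$. Given their lists and a rational $s$, one can compute an order $\omega$ of $I$ with the following property. There are reals $t_1,\dots,t_m$ such that
\begin{equation}
c(\omega,s)-c(\pi|I,s)\ \le\ \sum_{h=1}^m\bigl(f_{I_h}(t_h)-c(\pi|I_h,t_h)\bigr)+22E_I
\label{eq:step}
\end{equation}
and, for every proper child $I_h$,
\begin{equation}
|t_h-a(I_h)|\le|s-a(I)|+2p(X_I).
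\label{eq:drift}
\end{equation}
The running time is $2^{O(b^2\log b)}$ times a polynomial in the sizes of the input, the lists and $s$.
\end{lemma}

\begin{proof}
Let $\ell$ be the level of $I$, and write $g=g_{\ell-1}$ and $X=X_I$. Call a child \emph{short} if its length is at most $g$, and \emph{long} otherwise. By \eqref{eq:size}, long children are singletons.

\paragraph{Assembled orders.}
We introduce $z=3b+2$ \emph{bags}. A \emph{layout} is an ordering of $m+z$ symbols, one for each child and one for each bag. An \emph{extraction} $\psi$ assigns some tasks of the short children to bags. We write $|\psi|$ for the total length of these tasks.

A layout, an extraction and orders $\omega_h$ of the children define an \emph{assembled order} of $I$, obtained by reading the layout from left to right. At the symbol of $I_h$, we run the tasks of $I_h$ that are not extracted, in the order $\omega_h$. At the symbol of a bag, we run its tasks in any order.

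Let $t_x(\psi)$ be the time at which symbol $x$ is reached when we start at $s$. It does not depend on the orders $\omega_h$. Let $t_x^0$ be its value for the empty extraction. If $\psi_{h,e}$ is the length moved from child $h$ to bag $e$, then
\begin{equation}
t_x(\psi)-t^0_x=\sum_{h,e}\bigl(\mathbf 1[e\text{ precedes }x]-\mathbf 1[h\text{ precedes }x]\bigr)\psi_{h,e}.
\label{eq:times}
\end{equation}
In particular, $|t_x(\psi)-t^0_x|\le|\psi|$.

Given guesses $\hat t_x$ for these times, let the \emph{price} of moving $j\in I_h$ to bag $e$ be $c_j(\hat t_e)-c_j(\hat t_h)$. Let $\chi(\psi)$ be the total price of $\psi$. The prices do not depend on the orders $\omega_h$ either, so the two parts of the following estimate can be minimized separately.

\smallskip
\noindent\textbf{Claim.} \emph{Suppose that every bag has load at most $3g$, and that $|\hat t_x-t_x(\psi)|\le\theta$ for all $x$. Then the assembled order $\bar\omega$ satisfies}
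\begin{equation}
\Bigl|c(\bar\omega,s)-\sum_hc(\omega_h,\hat t_h)-\chi(\psi)\Bigr|\le\theta\,bg+5g|\psi|.
\label{eq:estimate}
\end{equation}

To prove the claim, first consider a task $j\in I_h$ that is not extracted. Its start time in $\bar\omega$ is within $\theta+\sum_e\psi_{h,e}$ of $\hat t_h+s_j(\omega_h)$. Only short children lose tasks, so the terms $\sum_e\psi_{h,e}$ cause a total error of at most $g|\psi|$.

Next consider a task $j$ moved from $I_h$ to bag $e$. Its contribution to the estimate is
\[
c_j\bigl(\hat t_h+s_j(\omega_h)\bigr)-c_j(\hat t_h)+c_j(\hat t_e).
\]
The first two terms differ by at most $p_jg$, and the start time of $j$ in $\bar\omega$ is within $\theta+3g$ of $\hat t_e$. The error for $j$ is thus at most $p_j(\theta+4g)$. Summing over all tasks and using $p(I)\le bg$ proves the claim.

\paragraph{The procedure.}
Enumerate all layouts, all values $W\le2p(I)$ in $\{0,1,2,4,8,\dots\}$, and all vectors $\hat t$ with
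\[
\hat t_x-t_x^0\in\frac Wb\,\{-b,\dots,b\}\qquad\text{for all }x.
\]
For each choice, take from the list of each child an order $\omega_h$ that attains $f_{I_h}(\hat t_h)$. If $W=0$, use only the empty extraction. Otherwise, apply Lemma~\ref{lem:knap} to each short child, with the bags as bins, the above prices and $\eta=1/(2bmz)$. Form all extractions obtained by choosing one listed assignment for each short child. Assemble the resulting orders, and return the order $\omega$ with least true cost $c(\omega,s)$.

Since $m,z=O(b)$, there are $2^{O(b^2\log b)}$ candidates for each $W$. It remains to show that one of them is good.

\paragraph{An assembled order close to $\pi|I$.}
Let $Z_h=I_h\setminus X$. For $j\in X$, let $h(j)$ be the largest $h$ such that some task of $Z_h$ precedes $j$ in $\pi$, and let $h(j)=0$ if there is none. Put $Y_h=\{j\in X:h(j)=h\}$. Let $\tau$ be the order
\[
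Y_0,\ Z_1,\ Y_1,\ Z_2,\ \dots,\ Z_m,\ Y_m,
\]
where each set is ordered as in $\pi$. We show that
\begin{equation}
K(\pi|I,\tau)\le R_I+2g\,p(X).
\label{eq:close}
\end{equation}
The value $h(j)$ is nondecreasing along $\pi$, so $\tau$ and $\pi$ agree on $X$. Within $I\setminus X$, they disagree exactly on the pairs counted in $R_I$.

Now let $j\in X$ and $i\in Z_h$. If $i$ precedes $j$ in $\pi$, then $h\le h(j)$, and $i$ also precedes $j$ in $\tau$. So the two orders can disagree only if $j$ precedes $i$ in $\pi$ and $h\le h(j)$. In that case fix a task $i_0\in Z_{h(j)}$ that precedes $j$ in $\pi$. It also precedes $i$ in $\pi$. There are two possibilities.
\begin{itemize}
\item If $h<h(j)$, then $i$ is inverted with $i_0$. Such tasks $i$ have total length at most $\Phi_{i_0}<g$.
\item If $h=h(j)$, then $I_h$ contains the two tasks $i$ and $i_0$, so it is short. Such tasks $i$ have total length at most $g$.
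\end{itemize}
The disagreements that involve $j$ therefore weigh at most $2gp_j$. This proves \eqref{eq:close}.

We now describe $\tau$ as an assembled order, with child orders $\pi|I_h$. Put the symbol of a short child $I_h$ at the place of $Z_h$, even if $Z_h$ is empty. Put the symbol of a long child at the place of its only task, whether or not that task is in $X$. The remaining tasks are the tasks of $X$ in short children. Each has length at most $g$, and they form at most $m+1$ stretches delimited by the child symbols.

Cut each stretch into groups, closing a group as soon as its length reaches $g$. Every group has length less than $2g$. There are at most $b+m+1\le z$ groups, and we use them as the bags. Unused bags go at the end. We obtain a layout and an extraction $\psi$ with $|\psi|\le p(X)$.

\paragraph{Comparison with a candidate.}
Consider the iteration of the procedure that uses this layout, the least enumerated $W\ge|\psi|$, and the vector $\hat t$ nearest to $t(\psi)$. Then $W\le2|\psi|\le 2bg$ and $|\hat t_x-t_x(\psi)|\le W/(2b)$. By \eqref{eq:estimate},
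\begin{equation}
\sum_hc(\pi|I_h,\hat t_h)+\chi(\psi)\le c(\tau,s)+6g|\psi|.
\label{eq:lower}
\end{equation}
By Lemma~\ref{lem:knap}, this iteration considers an extraction $\psi'$ with $\chi(\psi')\le\chi(\psi)$ and $|\psi'_{h,e}-\psi_{h,e}|\le\eta W$ for all $h,e$. When $W=0$, both extractions are empty. By the choice of $\eta$:
\begin{itemize}
\item every bag of $\psi'$ has load at most $2g+m\eta W\le3g$;
\item $|\psi'|\le|\psi|+W/(2b)\le2|\psi|$;
\item $|t_x(\psi')-t_x(\psi)|\le W/(2b)$ by \eqref{eq:times}, so $|\hat t_x-t_x(\psi')|\le W/b$.
\end{itemize}
The returned order $\omega$ is no more expensive than the candidate assembled from $\psi'$. Applying \eqref{eq:estimate} to that candidate gives
\begin{equation}
c(\omega,s)\le\sum_hf_{I_h}(\hat t_h)+\chi(\psi)+12g|\psi|.
\label{eq:upper}
\end{equation}
By \eqref{eq:stable} and \eqref{eq:close}, we also have $c(\tau,s)\le c(\pi|I,s)+2R_I+4g\,p(X)$. Together with \eqref{eq:lower} and \eqref{eq:upper}, this proves \eqref{eq:step} for $t_h=\hat t_h$.

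Finally, let $I_h$ be a proper child, which is therefore short. The tasks that precede its symbol in $\tau$ have total length $t_h(\psi)-s$. The set $I_1\cup\dots\cup I_{h-1}$ has total length $a(I_h)-a(I)$. These two sets agree outside $X$, so their lengths differ by at most $p(X)$. Since $|\hat t_h-t_h(\psi)|\le W/(2b)\le p(X)$, we obtain \eqref{eq:drift}.
\end{proof}

\subsection{The dynamic program}

\emph{With lengths in binary, a cell has exponentially many possible start times. However, both the amount by which a cell of level $\ell$ can be shifted and the precision that it needs are proportional to $1/g_\ell$. Polynomially many start times are therefore enough.}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We run the following computation for all offsets and all $U\le T^2$ in $\{1,2,4,\dots\}$. Let $N=O(n\log T)$ be the number of cells. The list of a singleton contains its only order. For a proper cell $I$ of level $\ell$, let $r_\ell=8U/g_\ell$, and define the \emph{sample times}
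\[
a(I)+\frac{i}{\kappa N}\,r_\ell,\qquad i=-\kappa N,\dots,\kappa N.
\]
Going up the tree, we apply Lemma~\ref{lem:cell} at each sample time of $I$. The resulting orders form the list of $I$. The output $S$ is the cheapest schedule among $\sigma$ and the schedules in the lists of the root, over all runs.

There are $O(\kappa b\log T)$ runs, and each applies Lemma~\ref{lem:cell} $O(\kappa N^2)$ times. The sample times are given by an explicit formula, so their encoding length is polynomial in the input size and $\kappa$. Since $b=2^{O(1/\eps)}$, the running time is as stated.

Fix a schedule $\pi$. If $K=0$, then $\pi=\sigma$ and there is nothing to prove. Otherwise $1\le K\le T^2/2$. Consider the run with the offsets of Lemma~\ref{lem:offset} and with $K\le U<2K$. For a proper cell $I$ of level $\ell$, let
\[
\mathrm{err}(I)=\max_{|s-a(I)|\le r_\ell}\bigl(f_I(s)-c(\pi|I,s)\bigr).
\]
For a singleton this difference is $0$ at every real $s$, and we put $\mathrm{err}(I)=0$.

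Let $s$ be a sample time of a proper cell $I$ of level $\ell$. By \eqref{eq:phi}, we have $g_{\ell-1}\,p(X_I)\le2K\le2U$. Hence \eqref{eq:drift} gives, for every proper child,
\[
|t_h-a(I_h)|\le\frac{8U}{b\,g_{\ell-1}}+\frac{4U}{g_{\ell-1}}\le r_{\ell-1}.
\]
It follows from \eqref{eq:step} that
\[
f_I(s)-c(\pi|I,s)\le\sum_h\mathrm{err}(I_h)+22E_I.
\]
By \eqref{eq:stable} and \eqref{eq:size}, the left side is a $2g_\ell$-Lipschitz function of $s$. Every $s$ with $|s-a(I)|\le r_\ell$ is within $r_\ell/(2\kappa N)$ of a sample time. Therefore
\[
\mathrm{err}(I)\le\sum_h\mathrm{err}(I_h)+22E_I+\frac{8U}{\kappa N}.
\]
We sum over the tree, and use $a(\J)=0$ and Lemma~\ref{lem:offset}:
\[
c(S)-c(\pi)\le\mathrm{err}(\J)\le\frac{22\cdot9K}{\kappa}+\frac{16K}{\kappa}=\frac{214K}{\kappa}\le\eps K.
\]
The schedule $S$ does not depend on $\pi$, so this holds for every $\pi$.
\end{proof}

For the element-weighted footrule, the dependence on $1/\eps$ cannot be polynomial unless $\mathrm P=\mathrm{NP}$. Indeed, Durand's four-voter reduction~\cite{Dur26} produces instances with polynomially bounded integer costs, which a fully polynomial scheme would solve exactly.

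\section{Conclusion}
\label{sec:conclu}

The two extensions of the Spearman footrule are both NP-hard, but they differ sharply in approximability. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for $\Sigma$D has a better constant guarantee than copying the best voter, and the same is true for every power of the length other than the first. With weights proportional to the lengths, or within a constant factor of that, one can come arbitrarily close to the optimum.

Several questions remain. The running time of our scheme is doubly exponential in $\rho/\eps$, so it is not practical, and a faster scheme would be of interest. For $\Sigma$D and fixed $\eps$, the scheme runs in polynomial time when $p_{\max}/p_{\min}=o(\log\log n)$, whereas the threshold $2-2/v$ already holds when $p_{\max}\le n^\gamma$. We do not know where the transition occurs. Finally, our algorithms are approximate, and we have not addressed the exact parameterized questions raised in~\cite{Dur26}.

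\end{document}
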